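\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathbb{L}_1}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{One supporting hyperplane: a short proof of well-posedness for unrolled adversarial regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the well-posedness theorem of Mukherjee, Carioni, \"Oktem, and Sch\"onlieb for unrolled adversarial regularization. The theorem says that the min-max training problem has a solution and is equivalent to minimizing data-fidelity plus a Wasserstein-1 penalty. Its original proof imports two theorems of optimal transport: duality with attainment, and the characterization of Wasserstein convergence. Our proof imports neither. We read off a nearly optimal regularizer from a supporting hyperplane of a convex function of finitely many variables. The duality so obtained writes the loss as a maximum of continuous functions, which is enough for a minimizer to exist. Optimal transport plans, weak convergence of measures, and the triangle inequality for the Wasserstein distance are never used. The accompanying theorems on noise-stability and on small and large penalties follow in a few more lines.
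\end{abstract}

\section{Introduction}
In an imaging inverse problem, an image $\x\in\Real^n$ has to be estimated from a measurement
\[
\y^\delta=\A(\x)+\boldsymbol e\in\Real^k,
\]
where $\A$ is the forward operator and $\boldsymbol e$ is noise of level $\delta$. The measurement rarely determines the image, so variational methods add a regularizer $\R$ to the data misfit.

Unrolled adversarial regularization (UAR), introduced by Mukherjee et al.\ \cite{uar}, learns $\R$ in competition with a reconstruction operator $\G_\phi$. The main theorem behind the method \cite[Theorem 1]{uar} asserts that this competition has an optimal pair. It also identifies the optimal operators as the minimizers of a Wasserstein-penalized loss. Our purpose is to prove that theorem, under its original assumptions, with as little machinery as possible. We review the available arguments first, and then describe what ours removes from them.

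\subsection{Related works}
The proof in \cite{uar} has two parts. For existence, it follows a minimizing sequence, shows that the distributions of the reconstructions converge narrowly along with their first moments, and invokes the characterization of Wasserstein convergence \cite[Theorem 5.11]{santambrogio}. This part can be shortened with the continuity theorem of Arjovsky et al.\ \cite[Theorem 1]{wgan}, which rests on a coupling and the triangle inequality for $\W_1$. Biau et al.\ \cite{biau} deduce existence for Wasserstein GANs from a continuity result of that kind. For the equivalence of the primal and adversarial losses, and for the existence of an optimal Lipschitz function, all three papers cite Kantorovich--Rubinstein (KR) duality \cite{kr}.

That duality is the substantial part of the theorem, and it has several known proofs. The one cited in \cite{uar}, namely \cite[Theorem 1.39]{santambrogio}, takes an optimal plan, shows that its support is cyclically monotone, and builds a potential from the support. Edwards \cite{edwards} gives a short proof of Kantorovich duality from the Hahn--Banach theorem and the theory of Radon measures. Another route solves a discrete problem, by linear programming or by the elementary argument in \cite{brezis}, and then approximates general measures; see \cite[Section 7.5]{foundations} for a recent account.

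The closest arguments to ours use the convexity of the transport cost as a function of its marginals. Beiglb\"ock et al.\ \cite{bls} perturb the marginals by $L^1$ densities. Savar\'e and Sodini \cite{savare} identify the cost as a weakly lower semicontinuous sublinear envelope and apply the Fenchel--Moreau theorem on a space of measures; see also \cite{mikami,gozlan}. We take from these works the idea of varying the marginals.

\subsection{Specific contributions}
We vary only the \emph{weights} that the two measures give to the cells of a finite partition, keeping their conditional distributions on the cells fixed. The Wasserstein distance becomes a convex function on a product of two simplices, and the original pair of measures is a relative interior point. This choice removes a step from each of the short approaches above.
\begin{itemize}
\item The function is finite-dimensional, so it has a supporting hyperplane at that point automatically. There is no semicontinuity in the marginals to verify and no linear functional to represent by a measure or a function.
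\item Its value at that point is exactly the distance we want. There is no discrete transport problem to solve, and no discrete cost or plan to transfer back to the original measures.
\end{itemize}
The coefficients of the hyperplane give a nearly optimal regularizer by an explicit formula. The convergence analysis in the existence part of \cite{uar} is then replaced by the standard observation that a supremum of continuous functions is lower semicontinuous. The complete proof of the main theorem is Appendices \ref{app:dual} and \ref{app:main}. To show that nothing is lost by this replacement, we also derive Theorems 2--4 of \cite{uar}.

\section{The unrolled adversarial regularization (UAR) problem}
This section fixes the notation for transport distances and for the two training objectives.

\subsection{Background on optimal transport}
For compactly supported probability measures $\mu,\nu$ on $\Real^n$, let $\Pi(\mu,\nu)$ be the set of plans, that is, of probability measures on $\Real^n\times\Real^n$ with marginals $\mu$ and $\nu$. Set
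\[
\W_1(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int\|\x-\z\|_2\dd\gamma(\x,\z).
\]
This definition, which is symmetric in $\mu$ and $\nu$, is all that we take from optimal transport. We write $\Lip$ for the set of $1$-Lipschitz functions $\Real^n\to\Real$ and $T_\#\pi$ for the image of a measure $\pi$ under a Borel map $T$.

\subsection{Training objectives}
Let $\pi_x$ and $\pi_{y^\delta}$ be the distributions of the images and of the measurements. Let $\A:\Real^n\to\Real^k$ be continuous (for instance, linear), and let $\G_\phi:\Real^k\to\Real^n$, $\phi\in K$, be a non-empty family of Borel maps. We abbreviate
\begin{gather*}
F(\phi):=\E_{\pi_{y^\delta}}\big\|\y-\A(\G_\phi(\y))\big\|_2^2,\qquad
W(\phi):=\W_1\big((\G_\phi)_\#\pi_{y^\delta},\pi_x\big),\\
D(\phi,\R):=\E_{\pi_{y^\delta}}\big[\R(\G_\phi(\y))\big]-\E_{\pi_x}\big[\R(\x)\big].
\end{gather*}
For a penalty $\lambda>0$, the adversarial problem and the Wasserstein problem are
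\begin{align}
&\inf_{\phi\in K}\,\sup_{\R\in\Lip}J_1(\phi,\R), & J_1(\phi,\R)&:=F(\phi)+\lambda D(\phi,\R),\label{eq:adv}\\
&\inf_{\phi\in K}J_2(\phi), & J_2(\phi)&:=F(\phi)+\lambda W(\phi).\label{eq:wass}
\end{align}
As in \cite{uar}, a pair $(\G_{\phi^*},\R^*)$ is optimal for \eqref{eq:adv} when $\phi^*$ minimizes $\sup_{\R}J_1(\cdot,\R)$ and $\R^*$ maximizes $J_1(\phi^*,\cdot)$. We write $J_2(\phi\,|\,\lambda,\pi_{y^\delta})$ when the penalty or the measurement distribution varies.

\section{Theoretical results}
We state the results here, numbered as in \cite{uar}, and prove them in Appendix \ref{app:proofs}. The standing assumptions are those of \cite{uar}:
\begin{itemize}
\item[A1.] The support of $\pi_x$ is compact, and one compact set $\mathcal K\subset\Real^k$ carries all the $\pi_{y^\delta}$, $\delta\ge0$.
\item[A2.] The parameter set $K$ is a compact subset of a finite-dimensional space.
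\item[A3.] For each $\y$, the map $\phi\mapsto\G_\phi(\y)$ is continuous.
\item[A4.] $\sup_{\phi\in K}\|\G_\phi\|_\infty<\infty$.
\end{itemize}

\subsection{Well-posedness of adversarial training}
The main theorem is the following.

\begin{thm}\label{thm:main}
Both \eqref{eq:adv} and \eqref{eq:wass} have optimal solutions, and
\begin{equation}\label{eq:values}
\inf_{\phi\in K}\,\sup_{\R\in\Lip}J_1(\phi,\R)=\inf_{\phi\in K}J_2(\phi).
\end{equation}
A pair $(\G_{\phi^*},\R^*)$ is optimal for \eqref{eq:adv} if and only if $\G_{\phi^*}$ is optimal for \eqref{eq:wass} and $\R^*$ maximizes $D(\phi^*,\cdot)$ over $\Lip$.
\end{thm}

Theorem \ref{thm:main} contains KR duality with attainment for arbitrary compactly supported measures. To see this, take $k=n$ and a single operator $\G$, equal to the identity on $\mathcal K$ and to zero elsewhere. Citing the duality would therefore assume most of the theorem, so we prove it.

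The optimal operators are also stable under changes in the noise.

\begin{thm}\label{thm:noise}
Let $\delta_m\to\delta\in[0,\infty)$, with $\pi_{y^{\delta_m}}\to\pi_{y^\delta}$ in total variation, and let $\phi_m$ minimize $J_2(\cdot\,|\,\lambda,\pi_{y^{\delta_m}})$. Then every cluster point $\phi^*$ of $(\phi_m)$ minimizes $J_2(\cdot\,|\,\lambda,\pi_{y^\delta})$.
\end{thm}

Here and below, cluster points exist by A2, and $\G_{\phi_m}\to\G_{\phi^*}$ pointwise along the corresponding sub-sequence by A3. This gives the convergence in the form stated in \cite{uar}.

\subsection{Effect of the penalty $\lambda$}
The limits of small and large penalty are described by the sets
\[
\Phi_{\mathcal L}:=\{\phi:F(\phi)=0\}\quad\text{and}\quad
\Phi_{\W}:=\{\phi:(\G_\phi)_\#\pi_{y^\delta}=\pi_x\}.
\]
Given $\lambda_m>0$, let $\phi_m$ minimize $J_2(\cdot\,|\,\lambda_m,\pi_{y^\delta})$.

\begin{thm}\label{thm:zero}
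If $\lambda_m\to0$ and $\Phi_{\mathcal L}\ne\emptyset$, then every cluster point $\phi^*$ of $(\phi_m)$ is a minimizer of $W$ over $\Phi_{\mathcal L}$, and $\lambda_m^{-1}\inf_\phi J_2(\phi\,|\,\lambda_m,\pi_{y^\delta})\to W(\phi^*)$.
\end{thm}

\begin{thm}\label{thm:infty}
If $\lambda_m\to\infty$ and $\Phi_{\W}\ne\emptyset$, then every cluster point $\phi^*$ of $(\phi_m)$ is a minimizer of $F$ over $\Phi_{\W}$, and $\inf_\phi J_2(\phi\,|\,\lambda_m,\pi_{y^\delta})\to F(\phi^*)$.
\end{thm}

\section{Conclusions and limitations}
The well-posedness of UAR follows from the definition of $\W_1$, a supporting hyperplane in finite dimensions, and elementary compactness. The statements are due to \cite{uar} and the duality is classical; our contribution is the shorter route to them. The proofs use neither linearity of $\A$ nor finite-dimensionality of $K$, which may be any compact metric space, and they need the bound in A4 only on $\mathcal K$. Like the original results, ours concern regularizers ranging over all of $\Lip$. They do not give uniqueness, allow the infimum and supremum in \eqref{eq:adv} to be exchanged, or show that alternating training converges.

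\appendix
\section{Proofs of the theoretical results}\label{app:proofs}
Besides bounded convergence and the fact that a lower semicontinuous function on a compact set has a minimum, we use two textbook results.

\medskip
\noindent\textbf{Supporting hyperplane} \cite[Theorem 23.4]{rockafellar}: If $w$ is a real-valued convex function on a convex set $S\subset\Real^d$ and $s$ lies in the relative interior of $S$, then some affine function $\ell$ satisfies $\ell\le w$ on $S$ and $\ell(s)=w(s)$.

\medskip
\noindent\textbf{Arzel\`a--Ascoli theorem}: A sequence in $\Lip$ whose terms vanish at the origin has a sub-sequence that converges, uniformly on bounded sets, to an element of $\Lip$.

\subsection{Well-posedness of adversarial training: Proofs of Theorems \ref{thm:main} and \ref{thm:noise}}

\subsubsection{Construction of an optimal regularizer}\label{app:dual}

\begin{prop}[KR duality with attainment]\label{prop:dual}
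If $\mu,\nu$ are probability measures carried by a ball $B\subset\Real^n$, then $\W_1(\mu,\nu)=\max_{\R\in\Lip}\int\R\dd(\mu-\nu)$.
\end{prop}

\begin{proof}
Integrating $\R(\x)-\R(\z)\le\|\x-\z\|_2$ against an arbitrary plan shows that $\int\R\dd(\mu-\nu)\le\W_1(\mu,\nu)$ for all $\R\in\Lip$. It remains to find an $\R$ giving equality.

Fix $\varepsilon>0$ and partition $B$ into finitely many Borel cells of diameter at most $\varepsilon$. Call $X_i$ the cells of positive $\mu$-mass and $Z_j$ those of positive $\nu$-mass. Conditioning on them gives
\[
\mu=\sum_ip_i\mu_i,\qquad \nu=\sum_jq_j\nu_j,\qquad p_i,q_j>0,
\]
with probability measures $\mu_i$ on $X_i$ and $\nu_j$ on $Z_j$. For probability vectors $a=(a_i)$ and $b=(b_j)$, put
\[
w(a,b):=\W_1\Big(\sum_ia_i\mu_i,\ \sum_jb_j\nu_j\Big).
\]
This function is finite. It is convex, because a convex combination of two plans is a plan between the same convex combinations of their marginals, and the cost is linear in the plan. Since all $p_i,q_j$ are positive, $(p,q)$ lies in the relative interior of the domain of $w$. A supporting hyperplane there gives numbers $u_i,v_j$ with
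\begin{equation}\label{eq:support}
\sum_ia_iu_i-\sum_jb_jv_j\le w(a,b)\quad\text{for all }(a,b),\text{ with equality at }(p,q).
\end{equation}
(The constant term is absorbed into the $u_i$, since $\sum_ia_i=1$.) Taking coordinate vectors for $a$ and $b$, we get
\begin{equation}\label{eq:vertex}
u_i-v_j\le\W_1(\mu_i,\nu_j)\le\|\x-\z\|_2+2\varepsilon\qquad\text{for all }\x\in X_i,\ \z\in Z_j,
\end{equation}
where the second inequality holds because the plan $\mu_i\otimes\nu_j$ is carried by $X_i\times Z_j$.

Following McShane's extension formula \cite{mcshane}, define
\[
\R_\varepsilon(\x):=\min_j\big(v_j+\dist(\x,Z_j)\big).
\]
This is a minimum of finitely many $1$-Lipschitz functions, so $\R_\varepsilon\in\Lip$. We have $\R_\varepsilon\le v_j$ on $Z_j$ by definition, and $\R_\varepsilon\ge u_i-2\varepsilon$ on $X_i$ by \eqref{eq:vertex}. The equality in \eqref{eq:support} now yields
\[
\int\R_\varepsilon\dd(\mu-\nu)\ \ge\ \sum_ip_iu_i-\sum_jq_jv_j-2\varepsilon\ =\ \W_1(\mu,\nu)-2\varepsilon.
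\]
Subtracting the constant $\R_\varepsilon(0)$ from $\R_\varepsilon$ does not change the left side. By the Arzel\`a--Ascoli theorem, the functions so normalized converge uniformly on $B$, along some sequence $\varepsilon\to0$, to an $\R\in\Lip$. This $\R$ gives equality.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:main}
By A1 and A4, some closed ball $B=\{\|\x\|_2\le r\}$ contains the support of $\pi_x$ and all points $\G_\phi(\y)$ with $\phi\in K$, $\y\in\mathcal K$. Proposition \ref{prop:dual} gives, for each $\phi$,
\begin{equation}\label{eq:envelope}
W(\phi)=\max_{\R\in\Lip}D(\phi,\R),\qquad\text{and hence}\qquad J_2(\phi)=\max_{\R\in\Lip}J_1(\phi,\R).
\end{equation}
This proves \eqref{eq:values}. It also proves the description of the optimal pairs, because $J_1(\phi^*,\cdot)$ and $D(\phi^*,\cdot)$ have the same maximizers.

For fixed $\R$, the functions $\|\y-\A(\x)\|_2^2$ and $\R(\x)$ are continuous and bounded on $\mathcal K\times B$. By A3 and bounded convergence, $F$ and $D(\cdot,\R)$ are continuous on $K$. So \eqref{eq:envelope} expresses $W$ and $J_2$ as suprema of continuous functions, and both are lower semicontinuous. By A2, $J_2$ has a minimizer $\phi^*$, which solves \eqref{eq:wass}. Together with any $\R^*$ attaining the maximum in \eqref{eq:envelope} at $\phi^*$, it solves \eqref{eq:adv}. \qed

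\subsubsection{Proof of Theorem \ref{thm:noise}}
Write $J:=J_2(\cdot\,|\,\lambda,\pi_{y^\delta})$ and $J^{m}:=J_2(\cdot\,|\,\lambda,\pi_{y^{\delta_m}})$. Let $C$ bound $\|\y-\A(\x)\|_2^2$ on $\mathcal K\times B$. In \eqref{eq:envelope} we may restrict to $\R(0)=0$, and then
\[
\Big|\,\|\y-\A(\G_\phi(\y))\|_2^2+\lambda\R(\G_\phi(\y))\Big|\le C+\lambda r\qquad(\y\in\mathcal K,\ \phi\in K).
\]
Replacing $\pi_{y^\delta}$ by $\pi_{y^{\delta_m}}$ therefore changes $J_1(\phi,\R)$ by at most
\[
\eta_m:=(C+\lambda r)\,|\pi_{y^{\delta_m}}-\pi_{y^\delta}|(\mathcal K),
\]
which tends to zero. Maximizing over $\R$ gives $|J^{m}-J|\le\eta_m$ on $K$. Hence, for every $\phi\in K$,
\[
J(\phi_m)\le J^{m}(\phi_m)+\eta_m\le J^{m}(\phi)+\eta_m\le J(\phi)+2\eta_m.
\]
Since $J$ is lower semicontinuous, $J(\phi^*)\le J(\phi)$ for every cluster point $\phi^*$. \qed

\subsection{Effect of the penalty $\lambda$: Proofs of Theorems \ref{thm:zero} and \ref{thm:infty}}
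We first check that $\Phi_{\W}=\{W=0\}$. Equal measures have distance zero, by the diagonal plan. Conversely, suppose $W(\phi)=0$. Applying \eqref{eq:envelope} to $\pm\R$ shows that $(\G_\phi)_\#\pi_{y^\delta}$ and $\pi_x$ give the same integral to every Lipschitz function. Using $\max\{0,1-t\dist(\cdot,E)\}$ and letting $t\to\infty$, we see that they agree on every closed set $E$, so they are equal.

Both theorems are now instances of the classical penalty argument. Set
\[
(f,h,t_m):=(W,F,1/\lambda_m)\ \text{ for Theorem \ref{thm:zero}},\qquad
(f,h,t_m):=(F,W,\lambda_m)\ \text{ for Theorem \ref{thm:infty}}.
\]
In either case $f$ and $h$ are finite, non-negative, and lower semicontinuous, the set $\{h=0\}$ is non-empty, $t_m\to\infty$, and $\phi_m$ minimizes $f+t_mh$. Let $V_m$ be the minimum value and let $V:=\inf_{\{h=0\}}f$. Comparison with the points of $\{h=0\}$ gives
\[
f(\phi_m)+t_mh(\phi_m)=V_m\le V,
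\]
so $h(\phi_m)\to0$. If a sub-sequence of $(\phi_m)$ converges to $\phi^*$, then $h(\phi^*)=0$ by lower semicontinuity, and along that sub-sequence
\[
V\le f(\phi^*)\le\liminf f(\phi_m)\le\liminf V_m\le\limsup V_m\le V.
\]
Thus $\phi^*$ minimizes $f$ over $\{h=0\}$. Every sub-sequence of $(\phi_m)$ has a convergent further sub-sequence, so the whole sequence $V_m$ tends to $V=f(\phi^*)$. These are the assertions of the two theorems. \qed

\end{document}
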